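# Sharp Consistency Thresholds for the Quotient Normalized Maximum Likelihood Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quotient normalized maximum likelihood (qNML) criterion is known to be consistent for Bayesian networks of fixed size. We determine how far consistency extends when the number $n$ of variables grows with the sample size $N$. For variables with at least $r$ values, the highest-scoring structure recovers a sparse generating network with error probability at most $n^2N^{-(r-1)^2/2+o(1)}$, under a quantitative faithfulness condition. This rate is attained. The search may include all structures whose probability tables have at most $\beta N$ cells, for any $\beta$ below an explicit constant $\beta_r$, and this constant is optimal. For binary data the thresholds are $n=N^{1/4}$ and $\beta_2\approx0.97$. No restriction on the search is needed for distributions that are separated from the uniform one.

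## 1 INTRODUCTION

Bayesian networks (Pearl, 1988) describe a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per variable. The graph is often learned by maximizing a model selection criterion. Silander et al. (2018) proposed the qNML criterion for this purpose. It has no hyperparameters, and they proved that it is score equivalent, regular and consistent.

Their consistency theorem fixes the network and shows that qNML and the Bayesian information criterion (BIC) differ by a bounded amount as the sample grows. This does not tell us how many variables a given sample can support. The number of competing graphs is superexponential, and some of them have tables as large as the sample. For such tables the qNML penalty is much smaller than the BIC penalty.

In this paper we prove a consistency theorem in which the network grows polynomially with the sample size. It concerns the global maximizer of the score, and the learner knows neither a variable ordering nor the true in-degree. The growth exponent, the error exponent and the constant bounding the table size are all best possible. To our knowledge, no guarantee for qNML in growing dimension was previously available. The proof also gives the sharp error exponent for BIC maximized over all DAGs, addressing a problem raised by Zuk et al. (2006).

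Section 2 fixes notation and reviews earlier guarantees. Section 3 proves the consistency theorem and the matching lower bounds. The appendices prove the analytic lemmas and give examples satisfying the assumptions.

## 2 BAYESIAN NETWORKS

We consider variables $X_1,\dots,X_n$, where $X_i$ has $r_i\ge2$ values. The data $D$ consist of $N$ independent draws from a distribution $P$, and $\hat P$ is their empirical distribution. Logarithms are natural.

### 2.1 Likelihood and Score

For a set $S$ of nodes, let $K_S=\prod_{i\in S}r_i$. Given a distribution $Q$, write $Q_S$ for the law of $X_S$, $H_Q(S)$ for its entropy, and $H_Q(i\mid T)=H_Q(T\cup\{i\})-H_Q(T)$. The parent set of $i$ in a DAG $G$ is $G_i$.

The multinomial regret $\mathrm{reg}(N,K)$ is the logarithm of the sum of the maximized likelihoods of all $K$-ary sequences of length $N$. The qNML score is $s(G)=\sum_i s(i\mid G_i)$, where

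$$
s(i\mid T)=-NH_{\hat P}(i\mid T)-\mathrm{pen}(i,T),\qquad
\mathrm{pen}(i,T)=\mathrm{reg}(N,r_iK_T)-\mathrm{reg}(N,K_T).
$$

BIC uses the penalty $\frac12K_T(r_i-1)\log N$ instead.

For $0<\beta\le\infty$, let $\mathcal G_\beta$ be the set of DAGs with $r_iK_{G_i}\le\beta N$ for every $i$. Thus $\mathcal G_\infty$ contains all DAGs.

### 2.2 Equivalence Classes

We represent a structure by its characteristic imset (Studený et al., 2010), viewed as the set system

$$
F(G)=\{S:\ S\setminus\{i\}\subseteq G_i\text{ for some }i\in S\}.
$$

Studený et al. show that $F(G)=F(G')$ exactly when $G$ and $G'$ are Markov equivalent. Since $\max_i r_iK_{G_i}=\max_{S\in F(G)}K_S$, each $\mathcal G_\beta$ is a union of equivalence classes.

We also use their linearization of scores. For a set function $f$, put $f^\flat(S)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(U)$. By acyclicity, each $S\in F(G)$ arises from exactly one node $i$. Möbius inversion therefore gives

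$$
\sum_i\big[f(G_i\cup\{i\})-f(G_i)\big]=\sum_{S\in F(G)}f^\flat(S).\tag{1}
$$

Suppose that $P$ factorizes according to $G^*$, and write $F^*=F(G^*)$. The Kullback–Leibler divergence from $P$ to the model $G$ is

$$
\mathrm{KL}(P\|G)=\sum_iH_P(i\mid G_i)-H_P(\{1,\dots,n\}).
$$

**Definition 1.** The *margin* of $(P,G^*)$ is

$$
\delta=\min_{G:\,F^*\not\subseteq F(G)}\frac{\mathrm{KL}(P\|G)}{|F^*\setminus F(G)|},
$$

with $\delta=\infty$ if $G^*$ has no arcs.

The margin is positive whenever $P$ is faithful to $G^*$. It can remain bounded away from zero in arbitrarily large networks, even when distant variables are almost independent (Appendix C).

### 2.3 Known Guarantees and Remaining Problems

Silander et al. (2018) deduce the consistency of qNML from that of BIC (Haughton, 1988). For BIC, Friedman and Yakhini (1996) bound the sample size needed to approximate the distribution. Zuk et al. (2006) estimate the probability that one fixed wrong graph beats the true graph. They leave open the simultaneous treatment of all competitors and the resulting dependence on $n$. Brenner and Sontag (2013) obtain polynomial bounds for a different score, which uses a bound on the in-degree and a parameter tied to the edge strength.

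High-dimensional results for Gaussian networks are due to van de Geer and Bühlmann (2013), Nandy et al. (2018) and Zhou and Chang (2021), among others. These use penalties or priors adapted to the dimension. For ordinary BIC, a barrier at about $\sqrt N$ candidate predictors is familiar from regression (Chen and Chen, 2008). It also appears in parent selection along a known ordering (Reale et al., 2026). Our binary threshold $n^2=\sqrt N$ is its counterpart for a search over equivalence classes.

Large tables pose a separate problem. Csiszár and Shields (2000) discovered that minimum description length estimators of Markov order can fail on uniform data. Csiszár (2002) restored consistency by restricting the order. We borrow the choice of uniform data as the hard case from that work. For qNML we locate the transition exactly, and show that no other distribution causes it to occur earlier.

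## 3 CONSISTENCY IN GROWING DIMENSION

The penalty and the fit to noise will be described by the functions

$$
L(\mu)=\log\frac{1+\sqrt{1+4\mu}}2,\qquad
\rho(\alpha)=\int_0^\alpha L(1/u)\,du,\qquad
h(\mu)=\mathbb E\Big[M\log\frac M\mu\Big],
$$

where $M$ is Poisson with mean $\mu$, and $h(0)=0$. Set

$$
\psi(\alpha)=\rho(\alpha)-\alpha h(1/\alpha).
$$

**Definition 2.** For an integer $r\ge2$, $\beta_r$ is the positive solution of $\psi(\beta)=\psi(\beta/r)$.

Lemma 1 below shows that this solution exists and is unique. Numerically, $\beta_2\approx0.97$ and $\beta_3\approx1.19$.

### 3.1 The Penalty Has a Uniform Approximation

The quantity $N\rho(K/N)$ is the leading term in the regret approximation of Szpankowski and Weinberger (2012). We first show that it determines the qNML penalty with an error independent of both the sample size and the parent set.

**Theorem 1.** *For all $N$, $i$ and $T$,*

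$$
\Big|\mathrm{pen}(i,T)-\int_{K_T}^{r_iK_T}L(N/x)\,dx\Big|\le2\log r_i .
$$

*Proof.* We use the following identity of Mononen and Myllymäki (2008), also stated in Appendix B of Silander et al. (2018):

$$
e^{\mathrm{reg}(N,x)}=\sum_{m=1}^Nt_m,\qquad
t_m=\binom{N-1}{m-1}\frac{x(x+1)\cdots(x+m-1)}{N^m}.
$$

It extends the regret to real $x\ge1$. Let $J$ take the value $m$ with probability proportional to $t_m$. Then

$$
\partial_x\mathrm{reg}(N,x)=\mathbb E\sum_{j=0}^{J-1}\frac1{x+j},
$$

which lies between $\mathbb E\log(1+J/x)$ and $\mathbb E\log(1+J/x)+1/x$.

With $t_{N+1}=0$, we have $Nm\,t_{m+1}=(N-m)(x+m)t_m$. Summing over $m$, first directly and then after division by $x+m$, yields

$$
\mathbb E[J(x+J)]=N(x+1),\qquad \mathbb E\frac{x}{x+J-1}=\frac{\mathbb EJ}N .
$$

Let $y>0$ solve $y(x+y)=Nx$, so that $1+y/x=N/y=e^{L(N/x)}$. The first identity and Jensen's inequality give $\mathbb EJ\le(1+1/x)y$. The second identity and two more applications of Jensen's inequality then give

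$$
L(N/x)-\frac1x\le\log\frac N{\mathbb EJ}\le\mathbb E\log\Big(1+\frac Jx\Big)
\le\log\Big(1+\frac{\mathbb EJ}x\Big)\le L(N/x)+\frac1x .
$$

Hence $|\partial_x\mathrm{reg}(N,x)-L(N/x)|\le2/x$, and integration finishes the proof. ∎

For fixed $x$ we have $L(N/x)=\frac12\log N+O(1)$, which recovers the BIC penalty for tables of bounded size.

### 3.2 qNML Is Consistent for Polynomially Many Variables

From now on $n$, $P$ and $G^*$ may depend on $N$. We fix integers $2\le r\le\bar r$ and $d\ge1$, assume $r\le r_i\le\bar r$ for all $i$, and put

$$
\nu=(r-1)^2/2 .
$$

**Definition 3.** The distributions $P$ are *separated from uniform* if there are $\kappa>0$ and a function $\omega(t)\to0$, both independent of $N$, such that for all $i$ and $T$,

$$
H_P(\{i\})\le\log r_i-\kappa,\qquad \sum_x\min\{P_T(x),1/K_T\}\le\omega(|T|).
$$

The following is our main result. It does not require $P$ to be strictly positive.

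**Theorem 2.** *Let $n\le N^\gamma$ for a fixed $0<\gamma<\nu/2$. Suppose that $P$ factorizes according to a DAG $G^*$ with in-degrees at most $d$, and that $\delta\sqrt N/\log N\to\infty$. Fix $\beta\in(0,\infty]$ and assume that either*

*(i) $\beta<\beta_r$, or*

*(ii) the distributions $P$ are separated from uniform.*

*Then, with probability at least $1-n^2N^{-\nu+o(1)}$, the maximizers of qNML over $\mathcal G_\beta$ are exactly the DAGs equivalent to $G^*$.*

For a fixed faithful distribution, $\delta$ is a positive constant and $\mathcal G_\beta$ eventually contains every DAG. Case (i) therefore contains the consistency theorem of Silander et al. (2018).

The proof has two tasks. We must show that large parent sets cannot pay their penalty by fitting noise. We must also compare each remaining graph with $G^*$ at a cost that depends only on where the two differ. We state four lemmas for these tasks.

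The fit to noise at node $i$ with parents $T$ is

$$
R(i,T)=N\,\mathbb E_{\hat P}\log\frac{\hat P(X_i\mid X_T)}{P(X_i\mid X_T)}\ \ge0 .
$$

With $\mu_{jl}=NP(X_T=j,X_i=l)$ and $\mu_j=\sum_l\mu_{jl}$, define

$$
\bar R(i,T)=\sum_{j}\Big[\sum_lh(\mu_{jl})-h(\mu_j)\Big].
$$

Such Poisson expressions are standard in entropy estimation; see Paninski (2003).

**Lemma 1.** *(a) The function $\psi(\alpha)-\psi(\alpha/r)$ has a unique positive zero $\beta_r$. It is positive before this zero and negative after it. Moreover, $\beta_r$ increases with $r$.*

*(b) For each $r\ge2$ there is a continuous function $g_r>0$ on $(0,\beta_r)$ with the following property. For every $P$, if $r_i=r$ and $\alpha=rK_T/N<\beta_r$, then*

$$
\bar R(i,T)\le N\big[\rho(\alpha)-\rho(\alpha/r)-g_r(\alpha)\big].
$$

**Lemma 2.** *(a) $\mathbb E\,e^{R(i,T)/2}\le3^{K_T(r_i-1)}$.*

*(b) Given $B,\varepsilon>0$, there is $c>0$ such that, for large $N$ and all $P,i,T$ with $K_T\le BN$,*

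$$
\Pr\big(|R(i,T)-\bar R(i,T)|\ge\varepsilon N\big)\le e^{-cN}.
$$

**Lemma 3.** *Let $n\le N^\gamma$ for any fixed $\gamma$, let $\beta<\infty$, and assume (i) or (ii). For every $A>0$ there is an integer $k\ge d$ such that, for large $N$, the following holds with probability at least $1-N^{-A}$. Whenever $|T|>k$ and $r_iK_T\le\beta N$,*

$$
\mathrm{pen}(i,T)-R(i,T)\ge A|T|^{d+1}\log N .\tag{2}
$$

Lemma 1 is proved in Appendix A, and Lemmas 2 and 3 in Appendix B.

For the second task, fix $k$ and let $\mathcal E$ be the event that

$$
\Big|\sqrt{N\hat P_U(x)}-\sqrt{NP_U(x)}\Big|\le\log N\quad\text{for all }|U|\le k+1\text{ and all }x.\tag{3}
$$

For a binomial variable with mean $\mu$, the Chernoff exponent at $y$ is at least $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. Each condition in (3) thus fails with probability at most $2e^{-\log^2N}$. There are polynomially many conditions, so $\Pr(\mathcal E^c)$ decays faster than any power of $N$.

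**Lemma 4.** *On the distributions $Q$ supported within the support of $P$, let*

$$
\Phi(Q)=\mathbb E_Q\,g+\sum_{|U|\le k+1}u_UH_Q(U),
$$

*where $g$ is a real function and the $u_U$ are integers with $\sum|u_U|\le m$. Suppose that $\Phi(Q)\le\mathrm{KL}(Q\|P)$ for all such $Q$. Then, for $N\ge3$ and every $t$,*

$$
\Pr\big(N\Phi(\hat P)\ge t,\ \mathcal E\big)\le(\log N)^{Cm}e^{-t},
$$

*where $C$ depends only on $k$ and $\bar r$.*

*Proof.* For each $U$ with $u_U<0$, choose a positive distribution $V_U$ and replace $H_Q(U)$ by $-\mathbb E_Q\log V_U\ge H_Q(U)$. The resulting function $\Phi_V$ is continuous and concave, and $\Phi_V\le\Phi\le\mathrm{KL}(\cdot\|P)$.

Csiszár (1984, Theorem 1) proves that a closed convex set $\Pi$ of distributions on a finite set satisfies

$$
\Pr(\hat P\in\Pi)\le\exp\Big(-N\inf_{Q\in\Pi}\mathrm{KL}(Q\|P)\Big).
$$

Applied to a superlevel set of $\Phi_V$, this gives $\Pr(N\Phi_V(\hat P)\ge t)\le e^{-t}$ for each fixed $V$.

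Now write $N_x=N\hat P_U(x)$ and take $V_U(x)$ proportional to $v_x=(\lfloor\sqrt{N_x}\rfloor+1)^2$. Using $\log y\le y-1$,

$$
N\,\mathrm{KL}(\hat P_U\|V_U)=\sum_xN_x\log\frac{N_x}{v_x}+N\log\frac{\sum_xv_x}N
\le\sum_x\frac{(v_x-N_x)^2}{v_x}\le4K_U .
$$

For this choice, $N\Phi_V(\hat P)\ge N\Phi(\hat P)-4m\bar r^{k+1}$. On $\mathcal E$, the collection $V$ belongs to a deterministic list of length at most $(2\log N+2)^{m\bar r^{k+1}}$. A union bound over the list proves the claim. ∎

*Proof of Theorem 2.* We first assume $\beta<\infty$. Put

$$
c_1=\bar r^{d+1},\qquad c_2=\bar r+2c_1+2\gamma+4,\qquad A=\nu+c_2,
$$

and take $k$ from Lemma 3. Fix any $\varepsilon\in(0,1)$ with $2\gamma+c_2\varepsilon<\nu$. Throughout, $N$ is large in terms of these constants.

**Step 1: typical data.** In addition to (2) and (3), we require

$$
(\mathbb E_{\hat P}-\mathbb E_P)\log P(X_i\mid X_T)\le|T|\frac{\log N}{\sqrt N}
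\quad\text{for all }i\text{ and }T\ne\emptyset.\tag{4}
$$

The variable $Y=-\log P(X_i\mid X_T)$ is nonnegative and has $\mathbb EY^2\le\bar r$. Chernoff's method with $e^{-y}\le1-y+y^2/2$ shows that one condition in (4) fails with probability at most $\exp(-|T|^2\log^2N/(2\bar r))$. There are at most $n^{t+1}$ pairs with $|T|=t$. Thus (2), (3) and (4) all hold outside an event of probability $O(N^{-A})$. We work on the event that they hold.

**Step 2: the difference between two graphs.** Let $G\in\mathcal G_\beta$. Call a node *large* if it has more than $k$ parents, and obtain $G^\circ$ by deleting all arcs into large nodes. The *signature* of $G$ consists of

$$
\mathcal A=F(G^\circ)\setminus F^*,\qquad
\mathcal B=F^*\setminus F(G^\circ),\qquad
\mathcal L=\{(i,G_i):i\text{ large}\}.
$$

Put $a=|\mathcal A|$, $b=|\mathcal B|$ and $z=\sum_{(i,T)\in\mathcal L}|T|^{d+1}$. Since $k\ge d$, the signature is empty exactly when $G$ is equivalent to $G^*$. In that case $s(G)=s(G^*)$ by (1).

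Define

$$
\Phi(Q)=\sum_{(i,T)\in\mathcal L}\mathbb E_Q\log P(X_i\mid X_T)
-\sum_{i\text{ not large}}H_Q(i\mid G_i)+\sum_iH_Q(i\mid G_i^*).
$$

The first two terms together equal $\mathbb E_Q\log Q'$ for a distribution $Q'$ that factorizes according to $G$. They are therefore at most $\mathbb E_Q\log Q$. The last term is at most $-\mathbb E_Q\log P$, because $P$ factorizes according to $G^*$. Hence

$$
\Phi(Q)\le\mathrm{KL}(Q\|P),\qquad \Phi(P)=-\mathrm{KL}(P\|G).\tag{5}
$$

Applying (1) to $G^\circ$ and $G^*$ gives

$$
\Phi(Q)=\sum_{(i,T)\in\mathcal L}\big[\mathbb E_Q\log P(X_i\mid X_T)+H_Q(\{i\})\big]
-\sum_{S\in\mathcal A}H_Q^\flat(S)+\sum_{S\in\mathcal B}H_Q^\flat(S).\tag{6}
$$

Thus $\Phi$ depends only on the signature, and Lemma 4 applies with $m=2^{k+1}(a+b+z)$.

Let $f(S)=\mathrm{reg}(N,K_S)$. Another application of (1) gives

$$
s(G)-s(G^*)=N\Phi(\hat P)-\sum_{S\in\mathcal A}f^\flat(S)+\sum_{S\in\mathcal B}f^\flat(S)
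+\sum_{(i,T)\in\mathcal L}\big[R(i,T)-\mathrm{pen}(i,T)+\mathrm{pen}(i,\emptyset)\big].
$$

For nonempty $S$ of bounded size, $f(S)=\frac12(K_S-1)\log N+O(1)$, and so

$$
f^\flat(S)=\tfrac12\prod_{i\in S}(r_i-1)\log N+O(1).
$$

Members of $\mathcal A$ have between $2$ and $k+1$ elements, and members of $\mathcal B$ have at most $d+1$. Together with (2), this yields

$$
s(G)-s(G^*)\le N\Phi(\hat P)-\big[(\nu-\varepsilon)a+(A-\bar r)z-c_1b\big]\log N.\tag{7}
$$

**Step 3: signatures with $b>\varepsilon a+2z$.** A member of $\mathcal B\cap F(G)$ has the form $\{i\}\cup U$, where $(i,T)\in\mathcal L$, $U\subseteq T$ and $1\le|U|\le d$. There are at most $z$ such sets. Therefore $|F^*\setminus F(G)|\ge b-z>b/2$, and (5) gives $\Phi(P)\le-\delta b/2$.

The function $y\mapsto-y^2\log y^2$ is $2$-Lipschitz on $[0,1]$. By (3), every entropy occurring in (6) satisfies $|H_{\hat P}(U)-H_P(U)|\le2K_U\log N/\sqrt N$. Using also (4) and $a+b+z\le(2+1/\varepsilon)b$, we obtain

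$$
\Phi(\hat P)\le\Phi(P)+C'b\,\frac{\log N}{\sqrt N}
$$

for a constant $C'$. By (7) and the assumption on the margin,

$$
s(G)-s(G^*)\le b\big(-N\delta/2+C'\sqrt N\log N+c_1\log N\big)<0
$$

simultaneously for all these graphs.

**Step 4: nonempty signatures with $b\le\varepsilon a+2z$.** Here $a+z>0$. By (7), $s(G)\ge s(G^*)$ implies

$$
N\Phi(\hat P)\ge\big[(\nu-\varepsilon-c_1\varepsilon)a+(A-\bar r-2c_1)z\big]\log N.\tag{8}
$$

To count signatures, list the members of $\mathcal A$ by increasing size. Each is obtained by adding one node to a smaller member of $F(G^\circ)$. That smaller set lies in $F^*$ or occurs earlier in the list. Since $|F^*|+a\le2^{k+1}n$, there are at most $(2^{k+1}n^2)^a$ possibilities for $\mathcal A$ of size $a$. Given $a$ and $\mathcal L$, the number of possibilities for $\mathcal B$ is at most

$$
(1+2^dn)^{\varepsilon a+2z}\le N^{(\gamma+1)(\varepsilon a+2z)}.
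$$

Apply Lemma 4 to (8), once per signature. Its logarithmic factor is at most $N^{\varepsilon(a+z)}$, and $2^{k+1}\le N^\varepsilon$. The total probability is therefore at most

$$
\sum_{(a,\mathcal L)\ne(0,\emptyset)}x^ay^z,\qquad
x=n^2N^{-\nu+c_2\varepsilon},\qquad y=N^{-A+c_2}=N^{-\nu}.
$$

We have $x\to0$ and

$$
\sum_{\mathcal L}y^z\le\exp\Big(\sum_{t\ge1}n^{t+1}y^t\Big)=1+O(n^2y)=1+O(x).
$$

The total is thus $O(x)$, which also absorbs the exceptional event of Step 1. As $\varepsilon$ was arbitrarily small, the theorem follows for finite $\beta$.

**Step 5: unrestricted search under (ii).** Since $uL(1/u)\to1$ as $u\to\infty$, Theorem 1 provides a constant $B$ such that, for large $N$ and $r_iK_T>BN$,

$$
s(i\mid T)\le-\mathrm{pen}(i,T)\le-N(\log r_i-\kappa/2).
$$

Condition (3) for singletons gives $s(i\mid\emptyset)\ge-N(\log r_i-\kappa)-o(N)$ uniformly in $i$. Deleting such a parent set therefore increases the score. All maximizers lie in $\mathcal G_B$, and the finite case applies. ∎

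**Corollary 1.** *The conclusion of Theorem 2 holds for BIC maximized over all DAGs, without assuming (i) or (ii).*

*Proof.* For BIC, the first case in the proof of Lemma 3 applies to every table size, with $\ell=\frac12\log N$. Steps 1–4 use the bound on table size only through that lemma. ∎

### 3.3 Both Thresholds Are Sharp

Both obstructions occur for the empty network, whose margin is infinite.

**Theorem 3.** *Let $X_1,\dots,X_n$, $n\ge2$, be independent and uniform on $r$ values, and let $G^*$ be the empty graph.*

*(a) For every $\beta\in(0,\infty]$, the probability that $G^*$ fails to maximize qNML over $\mathcal G_\beta$ is at least $\min\{1,n^2N^{-\nu}\}N^{-o(1)}$. It tends to one if $n\ge N^\gamma$ for some $\gamma>\nu/2$. The same holds for BIC.*

*(b) Let $\beta_r<\beta'<\beta\le\infty$, and let $m$ be the least integer with $r^m\ge\beta'N$. Suppose that $n\ge m$, and let $N\to\infty$ through the values for which $r^m\le\beta N$. Let $G\in\mathcal G_\beta$ have just the arcs from $1,\dots,m-1$ to $m$. Then, for some $c>0$,*

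$$
\Pr\big(s(G)\ge s(G^*)+cN\big)\to1 .
$$

*If also $n\le N^{O(1)}$, then with probability tending to one every maximizer over $\mathcal G_\beta$ has at least $n-m+1$ nodes with at least $\log_rN-O(1)$ parents each.*

Part (b) covers infinitely many $N$, as one sees by taking $N=\lfloor r^m/\beta'\rfloor$. When $\beta=\infty$ it covers all $N$.

*Proof.* (a) Fix $\varepsilon>0$ and let $\tau^2=2(\nu+\varepsilon)\log N$. Fix an $r\times r$ matrix $e$ with zero row and column sums and $\sum e_{xy}^2=1$. Let $\mathcal T$ consist of the contingency tables with total $N$ of the form

$$
N_{xy}=\frac N{r^2}+\frac{\sqrt N}r\zeta_{xy},\qquad\max_{x,y}|\zeta_{xy}-\tau e_{xy}|\le1 .
$$

There are $\Theta(N^{(r^2-1)/2})$ such tables. By Taylor expansion, $N$ times the divergence of each normalized table from the uniform distribution is $\tau^2/2+O(\tau)$. By Stirling's formula, each has probability $N^{-(r^2-1)/2}e^{-\tau^2/2+O(\tau)}$. A given pair of variables therefore has its table in $\mathcal T$ with probability $p=N^{-\nu-\varepsilon+o(1)}$.

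The marginal counts of these tables are $N/r+O(\sqrt N)$, so their marginal divergences from uniform are $O(1/N)$. Joining such a pair by an arc increases the log-likelihood by $\tau^2/2+O(\tau)$. It increases the penalty by $\nu\log N+O(1)$, and hence improves the score.

Now condition on one of the two data columns. At most $O(N^{(r^2-r)/2})$ tables in $\mathcal T$ have the corresponding marginal counts. If there is such a table, these counts have probability $\Theta(N^{-(r-1)/2})$. The conditional probability of $\mathcal T$ is thus at most $pN^{o(1)}$, uniformly in the column.

Let $Z$ count the pairs $i<j$ whose table lies in $\mathcal T$. Disjoint pairs are independent. Two pairs sharing a variable are conditionally independent given its column. Hence $\mathbb EZ=\binom n2p$ and $\operatorname{Var}Z\le\mathbb EZ+n^3p^2N^{o(1)}$. By the Cauchy–Schwarz inequality,

$$
\Pr(Z>0)\ge\Big(1+\frac1{\mathbb EZ}+\frac{N^{o(1)}}n\Big)^{-1}.
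$$

Both assertions follow by taking $\varepsilon$ small.

(b) Put $\alpha=r^m/N\in[\beta',r\beta']$. For $|T|=m-1$, uniformity gives

$$
\bar R(i,T)=N\big[\alpha h(1/\alpha)-(\alpha/r)h(r/\alpha)\big].
$$

By Theorem 1, Lemma 1(a) and compactness, there is $c>0$ such that, for large $N$,

$$
\bar R(i,T)-\mathrm{pen}(i,T)=N[\psi(\alpha/r)-\psi(\alpha)]+O(1)\ge3cN .
$$

For independent variables,

$$
s(i\mid T)-s(i\mid\emptyset)=R(i,T)-\mathrm{pen}(i,T)-R(i,\emptyset)+\mathrm{pen}(i,\emptyset).\tag{9}
$$

By Lemma 2, this is at least $cN$ except with exponentially small probability. This proves the first assertion.

If $n\le N^{O(1)}$, a union bound gives this gain simultaneously for all $e^{O(\log^2N)}$ pairs with $|T|=m-1$. On the other hand, with probability tending to one, (9) is at most $O(\log N)$ for all $T$ with $rK_T\le\beta_rN/2$. This follows from Lemma 3 for $|T|>k$, and from Lemma 2(a) and a union bound for $|T|\le k$.

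Order a maximizer topologically. Any node in position $m$ or later could replace its parents by the first $m-1$ nodes. Its actual parent set must therefore satisfy $rK_T>\beta_rN/2$. ∎

Combining the two theorems gives the exact worst-case sample size for an unrestricted search.

**Corollary 2.** *Let all variables have $r$ values, and maximize qNML over all DAGs. If $\limsup r^n/N<\beta_r$, the estimator is consistent for every sequence of networks satisfying the in-degree and margin conditions of Theorem 2. If $\liminf r^n/N>\beta_r$, it fails on uniform data with probability tending to one.*

*Proof.* In the first case $n=O(\log N)$, and $\mathcal G_\infty=\mathcal G_\beta$ for some $\beta<\beta_r$ and all large $N$. The second case is Theorem 3(b). ∎

### 3.4 qNML Can Be Far from NML

Silander et al. (2018) show that qNML agrees with the exact normalized maximum likelihood score $\log P_{NML}(D;G)$ when every component of $G$ is complete. They leave the quality of the approximation for other graphs open. Our lower bound shows that the error can be linear in $N$.

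**Corollary 3.** *There is $c>0$ such that, for every large $N$, some DAG $G$ on $O(\log N)$ variables satisfies $s(G)-\log P_{NML}(D;G)\ge cN$ for every $D$.*

*Proof.* Take the graph and uniform distribution of Theorem 3(b), with $\beta=\infty$ and $n=m$. We always have $s(G^*)\ge\log P(D)-O(\log^2N)$. Since $P_{NML}(\cdot\,;G)$ is a distribution, Markov's inequality gives $P_{NML}(D;G)\le NP(D)$ with probability at least $1-1/N$. The claimed inequality therefore holds for some $D$. Its left side does not depend on $D$, because the maximized likelihoods cancel. ∎

## 4 CONCLUSION

We have extended the consistency of qNML from fixed networks to networks with up to $N^{(r-1)^2/4-\varepsilon}$ variables, with a matching lower bound on the error probability. In the worst case, an unrestricted search needs about $r^n/\beta_r$ observations. Limiting each table to $0.9N$ cells reduces this to a polynomial number and preserves score equivalence and decomposability.

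Our sharpness statements concern the criteria studied here; other learning methods can have a better dependence on $n$. We do not claim that the margin condition is optimal, and we have not treated the behavior exactly at either threshold.

## Appendix A: The critical table size

### A.1 Preliminaries

Let $f(m)=m\log m$, and let $\Delta$ be the forward difference operator. Differentiating the Poisson series gives

$$
h'(\mu)=\mathbb E\,\Delta f(M)-\log\mu-1,\qquad h''(\mu)=\mathbb E\,\Delta^2f(M)-1/\mu .
$$

Since $f''(x)=\int_0^\infty e^{-sx}ds$, we have $\Delta^2f(m)=\int_0^\infty e^{-sm}(1-e^{-s})^2s^{-2}ds$. Taking expectations and substituting $u=1-e^{-s}$ gives

$$
h''(\mu)=\int_0^\infty e^{-\mu u}w(u)\,du,\tag{10}
$$

where

$$
w(1-e^{-s})=\Big(\frac{\sinh(s/2)}{s/2}\Big)^2-1\quad(s>0),\qquad w(u)=-1\quad(u>1).
$$

In particular, $w$ is positive and increasing on $(0,1)$.

We use the classical sign rule for Laplace transforms. Suppose that $v>0$ on $(0,u_0)$ and $v\le0$ on $(u_0,\infty)$. Then $\int e^{-\mu(u-u_0)}v(u)\,du$ is strictly increasing in $\mu$. The transform of $v$ therefore changes sign at most once, from negative to positive.

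We also need six numerical values, each accurate to $10^{-4}$. They are obtained by summing the Poisson series over $M\le20$, which leaves a remainder below $10^{-8}$.

| $h(5/4)$ | $h'(5/4)$ | $h(2)$ | $h(3)$ | $h''(2)$ | $h''(5/2)$ |
|---|---|---|---|---|---|
| 0.5798 | 0.0085 | 0.5697 | 0.5473 | −0.0067 | 0.0061 |

By (10) and the sign rule, $h$ is concave up to a point in $(2,5/2)$ and convex afterwards. Also $0\le h\le1$, by Jensen's inequality and $\log y\le y-1$. Being bounded, $h$ is nonincreasing on its convex part.

Since $h'(5/4)>0$ and $h(2)<h(5/4)$, the function increases up to a point $\mu_0\in(5/4,2)$ and is nonincreasing afterwards. Its tangent at $5/4$ gives $h(\mu_0)<0.587$.

Finally, $h(\mu)$ is the mean of the nonnegative variable $M\log(M/\mu)-M+\mu$. This variable converges in law to $\chi_1^2/2$ as $\mu\to\infty$. Fatou's lemma and monotonicity imply $h\ge1/2$ on $[\mu_0,\infty)$.

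### A.2 Proof of Lemma 1(a)

We have $\psi'(\alpha)=\varphi(1/\alpha)$, where

$$
\varphi(\mu)=L(\mu)-h(\mu)+\mu h'(\mu),\qquad\varphi(0+)=0 .
$$

Observe that

$$
L'(\mu)=\frac{1-(1+4\mu)^{-1/2}}{2\mu}=\int_0^1(1+4\mu s)^{-3/2}ds=\mathbb E\,e^{-4\mu UW},\tag{11}
$$

where $U$ is uniform on $(0,1)$ and $W$ is an independent $\mathrm{Gamma}(3/2,1)$ variable. Let $\Lambda$ be the distribution function of $4UW$. Then

$$
\frac{\varphi'(\mu)}\mu=\frac{L'(\mu)}\mu+h''(\mu)=\int_0^\infty e^{-\mu u}\big[\Lambda(u)+w(u)\big]du .
$$

The sign rule applies with $u_0=1$. Since $L'(\mu)=1-3\mu+O(\mu^2)$, the left side tends to $2\log2-3<0$ as $\mu\to0$. For $\mu\ge5/2$ we have $\varphi'\ge L'$, so $\varphi\to\infty$. Thus $\varphi$ is first negative and then positive. Consequently $\psi$ increases strictly up to some $\alpha_0$ and decreases strictly afterwards.

The difference $\psi(\alpha)-\psi(\alpha/r)$ is positive for $\alpha\le\alpha_0$, negative for $\alpha\ge r\alpha_0$, and strictly decreasing in between. This gives the unique zero and the stated signs. Since $\beta_r/r<\alpha_0$,

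$$
\psi\big(\beta_r/(r+1)\big)<\psi(\beta_r/r)=\psi(\beta_r),
$$

so $\beta_{r+1}>\beta_r$. ∎

### A.3 Proof of Lemma 1(b)

The function $\tilde h(\mu)=h(\min\{\mu,\mu_0\})$ is concave, continuously differentiable for $\mu>0$, and at least $h$. Put

$$
\Gamma(\lambda)=r\tilde h(\lambda/r)-h(\lambda).
$$

We first show that $\Gamma$ is concave. By (10),

$$
\frac1rh''(\lambda/r)-h''(\lambda)=\int_0^\infty e^{-\lambda u}\big[w(ru)-w(u)\big]du .
$$

The sign rule applies with $u_0=1/r$. The left side is negative at $\lambda=2r$, because $h''(2)<0<h''(2r)$. It is therefore negative for $\lambda<r\mu_0$, where it equals $\Gamma''$. For $\lambda>r\mu_0>5/2$, we have $\Gamma''=-h''<0$. Continuity of $\Gamma'$ now gives concavity.

Write $q=K_T$. Jensen's inequality, applied first to $\tilde h$ and then to $\Gamma$, gives

$$
\bar R(i,T)\le\sum_{j=1}^q\Gamma(\mu_j)\le q\,\Gamma(N/q).
$$

It remains to show that the continuous function

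$$
g_r(\alpha)=\rho(\alpha)-\rho(\alpha/r)-(\alpha/r)\Gamma(r/\alpha)
$$

is positive on $(0,\beta_r)$. Put $\mu=1/\alpha$. If $\mu\le\mu_0$, then $g_r(\alpha)=\psi(\alpha)-\psi(\alpha/r)>0$ by part (a).

Suppose that $\mu>\mu_0$. By (11), $\mu^2L'(\mu)$ is increasing, so $u\mapsto L(1/u)$ is convex. The midpoint inequality gives

$$
\frac{r\,g_r(\alpha)}{\alpha(r-1)}\ge L\Big(\frac{2r\mu}{r+1}\Big)-\frac{0.587\,r-h(r\mu)}{r-1}.
$$

The first term on the right is at least $L(5/3)>0.633$. There are three cases.

- If $r\ge3$, the subtracted term is below $0.631$, since $h(r\mu)\ge1/2$.
- If $r=2$ and $\mu\le3/2$, it is at most $1.174-h(3)<0.627$.
- If $r=2$ and $\mu>3/2$, it is at most $0.674$, while the first term is at least $L(2)=\log2>0.693$.

In every case $g_r(\alpha)>0$. ∎

## Appendix B: Large parent sets

### B.1 Proof of Lemma 2

Sharper bounds of this kind appear in Agrawal (2020, 2022) and Bhatt and Pensia (2021). We give a short argument, using the reduction to two symbols from Agrawal (2020).

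(a) For a binary sample of fixed size, let $Z$ be the sample size times the divergence of the empirical distribution from the true one. Chernoff's bound gives $\Pr(Z\ge t)\le2e^{-t}$, and hence $\mathbb Ee^{Z/2}\le3$. For $r_i$ symbols, split off one symbol by the chain rule and condition on its count. Induction gives the bound $3^{r_i-1}$. Given the columns in $T$, the variable $R(i,T)$ is a sum of $K_T$ independent terms of this form.

(b) Replace the sample size by a Poisson variable with mean $N$. The counts $N_{jl}$ become independent Poisson variables with means $\mu_{jl}$. With $N_j=\sum_lN_{jl}$, the statistic is the sum of the independent nonnegative terms

$$
R_j=\sum_lN_{jl}\log\frac{N_{jl}}{\mu_{jl}}-N_j\log\frac{N_j}{\mu_j}.
$$

Its mean is $\bar R(i,T)$, and $\mathbb Ee^{R_j/2}\le3^{\bar r}$ by the argument in (a). There are at most $BN$ terms. Bernstein's inequality for subexponential variables bounds the probability of a deviation $\varepsilon N$ by $2e^{-c'N}$, where $c'>0$ depends only on $B,\varepsilon,\bar r$. Conditioning on the sample size being $N$ multiplies this bound by at most $e\sqrt N$. ∎

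### B.2 Proof of Lemma 3

Write $t=|T|$, $q=K_T\ge2^t$ and $y=At^{d+1}\log N$. Choose $\theta>0$ with $L(1/(\theta\bar r))\ge16$.

**Case 1: $q\le\theta N$.** Put $\ell=L(N/(q\bar r))\ge16$. Theorem 1 gives $\mathrm{pen}(i,T)\ge q(r_i-1)(\ell-2)$. By Lemma 2(a) and Markov's inequality,

$$
\Pr\big(R(i,T)>\mathrm{pen}(i,T)-y\big)\le\exp(-q\ell/4+y/2).
$$

Since $L(\mu)\ge\frac12\log\mu$, we have $\log N\le2\ell+\log(q\bar r)\le C\ell\sqrt q$, with $C$ depending only on $\bar r$. Thus $q\ell\ge2^{t/2}\log N/C$.

Choose $k\ge d$ so large that the displayed probability is at most $N^{-(\gamma+A+1)(t+1)}$ for every $t>k$. Summing over the at most $n^{t+1}$ pairs of each size gives $o(N^{-A})$.

**Case 2: $q>\theta N$.** Now $t=\Theta(\log N)$. There are $e^{O(\log^2N)}$ pairs, and $y=o(N)$. By Lemma 2(b), it suffices to prove that, uniformly over these pairs and for some $c>0$,

$$
\mathrm{pen}(i,T)-\bar R(i,T)\ge cN .
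$$

Under (i), the ratio $r_iq/N$ lies in the compact interval $[\theta,\beta]\subset(0,\beta_{r_i})$. The inequality follows from Lemma 1 and Theorem 1.

Under (ii), Theorem 1 shows that the penalty is at least a constant multiple of $N$. The means $\mathbb ER_j$ in the proof of Lemma 2 are bounded by a constant. They are also at most $\mu_j\log\bar r$, because $R_j\le-\sum_lN_{jl}\log(\mu_{jl}/\mu_j)$. Therefore

$$
\bar R(i,T)\le C'\sum_j\min\{1,NP_T(j)\}\le C'\max\{N,q\}\,\omega(t)=o(N).
$$

This proves the required inequality. ∎

## Appendix C: Networks satisfying the assumptions

### C.1 The margin

Let $\iota$ be the minimum of $I(X_i;X_j\mid X_T)$ over all $i,j\notin T$ that are adjacent in $G^*$ or have a common child in $T$. Such pairs are d-connected given $T$, so faithfulness implies $\iota>0$. This quantity is closely related to the edge information content of Zuk et al. (2006) and to restricted strong faithfulness (Uhler et al., 2013).

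**Lemma 5.** *If every node belongs to at most $m$ members of $F^*$, then $\delta\ge\iota/m$.*

*Proof.* Order $G$ topologically, and let $W_i$ be the set of predecessors of $i$. By the chain rule,

$$
\mathrm{KL}(P\|G)=\sum_iI(X_i;X_{W_i\setminus G_i}\mid X_{G_i}).
$$

Take $S\in F^*\setminus F(G)$ and let $i$ be its last element. Some $j\in S\setminus\{i\}$ is not in $G_i$. In $G^*$, the nodes $i$ and $j$ are adjacent or have a common child in $S\setminus\{i,j\}\subseteq W_i\setminus\{j\}$. The $i$th term is therefore at least $I(X_i;X_j\mid X_{W_i\setminus\{j\}})\ge\iota$. Each node arises in this way from at most $m$ sets. ∎

For graphs of bounded degree, $m$ is bounded. The margin is then bounded below whenever $\iota$ is, for example for any number of independent copies of a fixed faithful network.

For a connected example, take a rooted tree of bounded degree with arcs pointing away from the root. Suppose that all table entries are at least $\kappa>0$, and that the table of each arc has a $2\times2$ log cross-ratio of absolute value at least $\kappa$. No two nodes have a common child.

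For an arc $i\to j$, the law of $(X_i,X_j)$ given $X_T=x_T$ has the form $u(x_i)P(x_j\mid x_i)v(x_j)$. It therefore has the same cross-ratios as the table. Its entries are bounded below, since it is a mixture of laws conditioned on all other variables, each involving boundedly many table entries. By compactness, $\iota$ is bounded below independently of $n$.

### C.2 Separation from uniform

Suppose that $P(X_i=1\mid X_{G_i^*}=j)\ge1/r_i+\kappa$ for all $i$ and $j$, with a fixed $\kappa>0$. Pinsker's inequality gives $H_P(\{i\})\le\log r_i-2\kappa^2$.

The number of ones in $X_T$ stochastically dominates a sum of independent Bernoulli variables with means $1/r_i+\kappa$. Compare this number with $\sum_{i\in T}1/r_i+\kappa|T|/2$, under $P$ and under the uniform law. Hoeffding's inequality gives

$$
\sum_x\min\{P_T(x),1/K_T\}\le2e^{-\kappa^2|T|/2}.
$$

Such networks therefore satisfy Definition 3.
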